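# Model Collapse in Curated Self-Consuming Generative Models of Limited Capacity: The Exact Real-Data Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model is retrained repeatedly on a fraction $\alpha$ of real data and on those of its own outputs that people pick from pools of $K$. The explicit convergence thresholds known for this loop assume that the model can represent every distribution. We remove this assumption and show that $\alpha=1-1/K$, one real example per discarded candidate, is then an exact threshold.

At or above it, every regular exponential family and every compact convex class of energy-based models converges globally and is stable, for arbitrary raters and arbitrary misspecification. We compute the worst-case loss on real data exactly, give finite-sample bounds that are uniform in time, and bound the loss of nonconvex neural energy models. Below the threshold the worst-case loss is infinite: an arbitrarily small change of reward can make a well-specified two-parameter model abandon the real data.

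## 1 Introduction

Generated text and images often reach later training sets after a person has picked them from several alternatives. Training on generated data can destroy a model's fit to real data, which is known as model collapse (Shumailov et al., 2024). The usual remedy is to keep real data in the mix (Bertrand et al., 2024). How much is needed when the synthetic part has been curated?

Ferbach et al. (2024) modelled curation as a Plackett–Luce choice among $K$ samples. Zhao, Fu and Pham (2025) added heterogeneous raters. For stationary noise and $\alpha>1-1/K$, they proved that the update is a contraction in total variation (TV), and hence convergent and stable. They asked what happens at and below this value, whether stationarity is needed, and how much mixing stability requires.

These analyses of curation, like later ones (Falahati et al., 2026; Wei et al., 2026), let the model be any distribution. Each new model then equals its training mixture and dominates $\alpha p_{\rm ref}$. Its log-loss on real data is therefore within $\log(1/\alpha)$ of the optimum, for every $\alpha>0$.

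A model of limited capacity can only project the mixture onto its class, and projection can greatly amplify a small change in the data. Several results cover such models without curation (Bertrand et al., 2024; Ferbach et al., 2024, Theorem 2.2; Barzilai and Shamir, 2025). The standard theory of performative prediction requires feedback that is weak relative to the curvature of the loss (Perdomo et al., 2020). The closest work on parametric curated loops is Zhang, Wei and Zhang (2026, Proposition 3.4). Under regularity conditions that include bounded data and Lipschitz models and rewards, they show that some sufficiently large real fraction gives convergence.

**This paper.** We determine the real fraction that is necessary and sufficient, uniformly over a large family of model classes. The answer involves no dimension, curvature, smoothness or approximation constant. Written as
$$\alpha\ \ge\ (K-1)(1-\alpha),$$
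it says that the training set must hold at least one real example for each candidate that the raters discarded.

### Main Contributions

- **Global convergence.** For $\alpha\ge1-1/K$ the loop converges from every start to a unique fixed point, for every choice rule (Theorem 4.1).
- **The exact extent of collapse.** The worst-case excess loss on real data is an explicit integral for $\alpha\ge 1-1/K$ and is infinite otherwise (Theorem 4.2). For pairwise curation it jumps from $\log2-\frac12\approx0.19$ nats to infinity at $\alpha=\frac12$. A loss bound with the same threshold holds for deep energy models and adversarially changing raters (Theorem 4.3).
- **Stability and its failure.** Sampling and reward errors do not accumulate above the threshold (Theorem 5.1). Trajectory stability holds for all our convex classes exactly when $\alpha\ge1-1/K$ (Theorems 5.2 and 5.3).

Section 2 describes the model and Section 3 gives the basic inequalities. Sections 4 and 5 treat convergence and stability. Proofs are in the appendices.

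**Table 1.** Results for finite pools with real data.

| | Ferbach et al. | Zhao, Fu and Pham | This paper |
|---|---|---|---|
| Model class | unrestricted | unrestricted | restricted, possibly misspecified |
| Raters | one reward | stationary noise | any choice rule |
| Convergence and stability | not shown | $\alpha>1-1/K$ | $\alpha\ge1-1/K$ |
| Necessity of the threshold | not shown | open | yes |
| Finite samples | no | no | yes |

## 2 Model Setup

Let $(\mathcal X,\mathcal B,\pi)$ be a $\sigma$-finite measure space. Fix an integer $K\ge2$, a weight $\alpha\in(0,1)$ and a real-data law $p_{\rm ref}$. Put
$$\beta=1-\alpha,\qquad \rho=\beta K .$$
Thus $\alpha\ge1-1/K$ means $\rho\le1$. We write $\mu[g]=\int g\,d\mu$ and identify densities with measures.

A *choice rule* is a measurable map $c$ from $\mathcal X^K$ to probability vectors on $\{1,\dots,K\}$. The main example is the Plackett–Luce rule
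$$c_k(x_{1:K})=\mathbb E\,\frac{e^{r(x_k)+\varepsilon_k(x_k)}}{\sum_j e^{r(x_j)+\varepsilon_j(x_j)}} .\tag{1}$$
The noise fields $\varepsilon_k$ may be nonstationary and mutually dependent.

A *model* is a density $p_f=e^{f-A(f)}$, where $A(f)=\log\pi[e^f]$ and $f$ belongs to a class $\mathcal F$.

**Round $t$ of the loop.**

1. Draw $X_1,\dots,X_K$ independently from the model $p_t$.
2. Keep $X_I$, where $I\sim c(X_{1:K})$. Call its law $S_{p_t}$.
3. Form $\mu_t=\alpha p_{\rm ref}+\beta S_{p_t}$ and set $p_{t+1}=\Pi(\mu_t)$, where $\Pi(\mu)$ is the model that maximizes $\mu[\log p]$.

**Setting 1 (Convex energy class).** The space $\mathcal X$ is separable metric and $\pi$ is a Borel probability measure of full support. The class $\mathcal F$ is a convex, sup-norm compact set of bounded continuous functions, normalized by $\pi[f]=0$. The law $p_{\rm ref}$ is arbitrary and may be the empirical law of a fixed dataset.

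On a compact domain, this includes Lipschitz balls, kernel models of bounded norm, and infinitely wide two-layer networks with bounded weights.

**Setting 2 (Regular exponential family).** Here $\mathcal F=\{\xi\cdot T:\xi\in\Xi\}$ for a statistic $T:\mathcal X\to\mathbb R^d$ that is not $\pi$-a.e. confined to a hyperplane. The set $\Xi=\{\xi:A(\xi\cdot T)<\infty\}$ is open and nonempty. The mean $p_{\rm ref}[T]$ exists and lies in $\mathcal M$, the interior of the closed convex hull of the support of $T$.

The last condition says only that the model can be fitted to the real data. Examples are Gaussians, undirected graphical models, and the family of all positive laws on a finite set.

**Setting 3 (Any network on top of a pretrained model).** Take $\pi=p_0$. In Step 3 let $p_{t+1}=p_f$, where $f$ is any $\mu_t$-integrable function with $A(\lambda f)<\infty$ for $\lambda$ near $1$ and
$$\frac{d}{d\lambda}\Big|_{\lambda=1}\mu_t[\log p_{\lambda f}]\ \ge\ 0 .\tag{2}$$

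These are residual energy-based models (Deng et al., 2020). Suppose $f$ is a network of any depth with a linear output layer. Then (2) holds whenever the training objective is stationary in that layer, with or without weight decay. Neither convexity nor global optimality is required.

### 2.1 Notations

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $d_{\rm TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The loss on real data is $\ell(p)=-p_{\rm ref}[\log p]$. In Settings 1 and 2, $\ell_{\min}$ is its minimum over the model class. We also use the increasing function
$$\Psi(v)=\frac{v^2}{8\log(2/v)}\quad(0<v\le1),\qquad \Psi(0)=0 .$$

A rule $\tilde c$ is *$\kappa$-close* to $c$ if $\mathrm{KL}(\tilde c(x)\|c(x))\le\kappa$ for all $x\in\mathcal X^K$. Its curated law is $\tilde S_p$.

A probability measure $\sigma$ is *admissible* in Setting 2 if $\sigma\le Kp$ for some model $p$. In Setting 1 every probability measure is admissible.

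## 3 Retraining Dynamics with Limited Capacity

The first lemma limits what curation can do.

**Lemma 3.1 (Curation).** Let $p,p'$ be probability measures.

(a) For every measurable $B$, we have $S_p(B)\le1-(1-p(B))^K\le Kp(B)$.

(b) If $\tilde c$ is $\kappa$-close to $c$, then $\mathrm{KL}(\tilde S_p\|S_{p'})\le K\,\mathrm{KL}(p\|p')+\kappa$.

(c) Replacing $r$ by $r+\Delta r$ in (1) gives a rule that is $\frac12\|\Delta r\|_\infty^2$-close to the original.

Part (a) is the easy direction of Border's (1991) theorem on auctions. Part (b) is a KL analogue of Lemma 4.5 of Zhao, Fu and Pham. The next lemma is the Pythagorean inequality for log-convex families (Csiszár and Matúš, 2003).

**Lemma 3.2 (Training).** In Setting 1 or 2, let $\mu=\alpha p_{\rm ref}+\beta\sigma$ with $\sigma$ admissible. Then $p'=\Pi(\mu)$ exists and is unique, and every model $p$ satisfies
$$\mathrm{KL}(p'\|p)\le\mu[\log(p'/p)] .\tag{3}$$

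The TV contraction argument does not survive the projection, because $\Pi$ can have an arbitrarily large Lipschitz constant in TV (see Section 5.2). The following lemma replaces it.

**Lemma 3.3 (Substitute reference).** In Setting 1 or 2, let $\rho\le1$.

(a) The loop has a fixed point $p_*$. With $S_*=S_{p_*}$, the measure $\tilde p=(p_*-\beta S_*)/\alpha$ is a probability measure, and
$$\ell(p_*)-\ell_{\min}\le \mathrm{KL}(\tilde p\|p_*)\le\log(1/\alpha).\tag{4}$$

(b) Let $\sigma$ be admissible, $p'=\Pi(\alpha p_{\rm ref}+\beta\sigma)$ and $g=\log(p'/p_*)$. Then
$$\mathrm{KL}(p'\|p_*)+\Psi\big(d_{\rm TV}(p',p_*)\big)\ \le\ \beta\big(\sigma[g]-\log S_*[e^g]\big)\ \le\ \beta\,\mathrm{KL}(\sigma\|S_*).\tag{5}$$

Since $p_*=\alpha\tilde p+\beta S_*$, the restricted fixed point is also a fixed point of the unrestricted loop with reference $\tilde p$. The threshold is what guarantees that $\tilde p$ is nonnegative. Inequality (5) contains no term measuring how well the class fits the data.

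## 4 Convergence Analysis

### 4.1 Global convergence

**Theorem 4.1.** In Setting 1 or 2, let $\alpha\ge1-1/K$ and let $c$ be any choice rule. The fixed point $p_*$ is unique. From every initial model,
$$\mathrm{KL}(p_t\|p_*)\le\rho^t\,\mathrm{KL}(p_0\|p_*),\qquad \sum_{t\ge1}\Psi\big(d_{\rm TV}(p_t,p_*)\big)\le \mathrm{KL}(p_0\|p_*).$$
Moreover, $\mathrm{KL}(p_t\|p_*)$ decreases to $0$ and $\ell(p_t)\to\ell(p_*)$, including when $\rho=1$.

*Remark.* Some assumption on the class is needed. Take the two models $\mathrm{Ber}(\epsilon)=p_{\rm ref}$ and $\mathrm{Ber}(1/2)$, and a constant reward. Both are fixed points once $\frac\beta2\log(1/\epsilon)>\log2$, however small $\beta$ is.

### 4.2 Loss on real data

Define the worst-case collapse
$$\mathcal C(\alpha,K)=\sup\ \limsup_{t\to\infty}\ \big(\ell(p_t)-\ell_{\min}\big).$$
The supremum runs over all instances of Settings 1 and 2, all choice rules and all initial models.

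**Theorem 4.2 (Exact worst-case collapse).** Let $w(u)=(1-\rho u^{K-1})/\alpha$. Then
$$\mathcal C(\alpha,K)=\begin{cases}\displaystyle\int_0^1w(u)\log w(u)\,du,&\alpha\ge1-1/K,\\[2mm] +\infty,&\alpha<1-1/K.\end{cases}$$
The value is unchanged if we require $p_0=p_{\rm ref}$ and a noiseless Plackett–Luce rule with bounded reward.

The finite value is already approached by unrestricted models on finite sets. Above the threshold, limited capacity therefore adds nothing to the worst-case excess loss. Below it, unrestricted models still lose at most $\log(1/\alpha)$, while restricted ones admit no bound.

The next result needs neither convexity nor a fixed population of raters.

**Theorem 4.3 (Arbitrary networks and changing raters).** In Setting 1, 2 or 3, let $\alpha\ge1-1/K$, and let the choice rule change arbitrarily between rounds. For every $N\ge1$,
$$\frac1N\sum_{t=1}^N\big(\ell(p_t)-\ell(p_0)\big)\ \le\ \frac{\beta}{\alpha}\log K\ \le\ \frac{\log K}{K-1}.$$
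If also $\rho<1$ and $p_0=p_{\rm ref}$, then for every $t$,
$$\alpha\,\mathrm{KL}(p_{\rm ref}\|p_t)+\mathrm{KL}(p_t\|p_{\rm ref})\le\frac{\beta\log K}{1-\rho}.$$

## 5 Stability under Reward Perturbations

For a rule of the form (1), let $p_{t,\Delta r}$ be the trajectory from $p_0$ under the reward $r+\Delta r$. Following Definition 5.1(ii) of Zhao, Fu and Pham, call the loop *trajectory stable* if
$$\sup_t d_{\rm TV}(p_{t,\Delta r},p_t)\to0\quad\text{as }\|\Delta r\|_\infty\to0 .$$

### 5.1 At or above the threshold: stable under reward and sampling errors

In Setting 1, let $\mathcal N(\delta)$ be the least size of a sup-norm $\delta$-net of $\mathcal F$, and put
$$\epsilon_n=\inf_{\delta>0}\Big(\frac{\log\mathcal N(\delta)}{n}+2\delta\Big).$$

**Theorem 5.1.** In Setting 1, let $\rho\le1$ and let $p_*$ be the fixed point for the rule $c$. Suppose round $t$ uses a rule that is $\kappa$-close to $c$ and may depend on the past. Suppose also that Step 3 replaces the curated law by the empirical law of $n$ independent curated samples. Then, for every $N\ge1$,
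$$\frac1N\sum_{t=1}^N\mathbb E\,\Psi\big(d_{\rm TV}(p_t,p_*)\big)\le\frac{\mathrm{KL}(p_0\|p_*)}N+\beta(\kappa+\epsilon_n).$$
If $\rho<1$, then for every $t$,
$$\mathbb E\,\mathrm{KL}(p_t\|p_*)\le\rho^t\,\mathrm{KL}(p_0\|p_*)+\frac{\beta(\kappa+\epsilon_n)}{1-\rho}.$$
Without sampling, both bounds hold with $\epsilon_n=0$ in Settings 1 and 2.

Reward errors bounded by $\eta$ give $\kappa=\eta^2/2$. For $d$ centred features with $|T|\le1$ and parameters in a ball of radius $R$,
$$\epsilon_n\le \frac dn\big(2+\log(1+2Rn/d)\big).$$
No lower bound on the Fisher information is needed.

**Theorem 5.2.** In Setting 1 or 2, if $\alpha\ge1-1/K$, then the loop is trajectory stable for every rule of the form (1).

### 5.2 Below the threshold: collapse under arbitrarily small perturbations

Let outputs be pairs $(a,y)\in\{1,L\}\times\mathbb R$, and consider the regression model
$$p_{s,\theta}:\qquad \mathbb P(a=L)=s,\qquad y\mid a\sim N(\theta a,1).\tag{6}$$
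This is Setting 2 with $T=(\mathbf 1_{a=L},\,ay)$ and $\Xi=\mathbb R^2$. One may think of an output as $a^2$ independent $N(\theta,1)$ tokens, with $y$ their sum divided by $a$. We call an output *long* if $a=L$.

Take $p_{\rm ref}=p_{L^{-2},0}$, so that the model is well specified and long outputs are rare in the real data. Moving mass $L^{-2}$ to the point $(L,L)$ changes the fitted slope by about $1/3$. So $\Pi$ has no TV Lipschitz bound that is uniform in $L$.

**Theorem 5.3.** Let $0<\alpha<1-1/K$ and $M\ge3$. For all large $L$ there is a bounded reward $r$ such that, in the model (6) with the noiseless rule (1), the following hold.

(a) From $p_0=p_{\rm ref}$ we have $0\le\theta_t\le2$ for all $t$. From some other initial model we have $\theta_t\ge M$ for all $t$.

(b) Let $p_0=p_{\rm ref}$. For every $\eta>0$ there is a $\Delta r$ with $\|\Delta r\|_\infty\le\eta$ such that, for all large $t$,
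$$\ell(p_{t,\Delta r})-\ell_{\min}\ge \frac{M^2}2,\qquad d_{\rm TV}(p_{t,\Delta r},p_t)\ge1-2e^{-(M-2)^2/8}.$$

When $\rho>1$, a rare kind of output that raters like reproduces faster than real data dilutes it. Once common, it controls a parameter that it shares with ordinary outputs, and carries them away from the real data.

The run in (b) also satisfies (2), so the threshold in Theorem 4.3 is sharp as well. Combining Theorems 4.1, 4.2, 5.2 and 5.3 gives the following.

**Corollary 5.4.** For $K\ge2$ and $\alpha\in(0,1)$, the following are equivalent.

1. $\alpha\ge1-1/K$.
2. Every instance of Settings 1 and 2 has a globally attracting fixed point.
3. Every such instance with a rule of the form (1) is trajectory stable.
4. $\mathcal C(\alpha,K)<\infty$.

## 6 Discussion

In earlier work, $1-1/K$ was a sufficient condition for an idealized model. With limited capacity it is the exact boundary of uniform protection against collapse, and the worst case changes discontinuously there. Our theorems concern convergence, stability and fit to real data. They do not assert that a misspecified model gains reward. Three questions remain.

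- **Particular classes.** The threshold is sharp in the worst case over classes. How much less real data does a given class, such as the Gaussians, need?
- **Locally normalized models.** Our settings do not cover general autoregressive or diffusion models, for which (3) need not hold. What replaces $\rho$ for them?
- **Nonconvex convergence.** Theorem 4.3 bounds the loss of deep energy models but does not show that they converge.

## Appendix A. Auxiliary Results for Retraining Dynamics

We use the chain rule, data processing, joint convexity and Pinsker's inequality for KL (Polyanskiy and Wu, 2025). We also use the Donsker–Varadhan inequality: for probability measures $\sigma,\nu$ and $g\in L^1(\sigma)$,
$$\sigma[g]\le \mathrm{KL}(\sigma\|\nu)+\log\nu[e^g].\tag{DV}$$

In Setting 2, the function $\xi\mapsto A(\xi\cdot T)$ is lower semicontinuous on $\mathbb R^d$, and smooth and strictly convex on $\Xi$. Its gradient $\xi\mapsto p_{\xi\cdot T}[T]$ is a homeomorphism from $\Xi$ onto $\mathcal M$ (Brown, 1986, Chapters 1–3).

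**Proof of Lemma 3.1.** (a) The kept sample can lie in $B$ only if some candidate does.

(b) By the chain rule, the KL divergence between the two laws of $(X_{1:K},I)$ is at most $K\,\mathrm{KL}(p\|p')+\kappa$. The kept sample is a function of $(X_{1:K},I)$, so data processing applies.

(c) Fix the candidates and the noise. The new choice probabilities are $\tilde c_k\propto c_ke^{\Delta_k}$, where $|\Delta_k|\le\eta=\|\Delta r\|_\infty$. Put $\Lambda(\tau)=\log\sum_kc_ke^{\tau\Delta_k}$. Then $\Lambda''$ is a variance of the $\Delta_k$, so $\Lambda''\le\eta^2$ and
$$\mathrm{KL}(\tilde c\|c)=\Lambda'(1)-\Lambda(1)=\int_0^1\tau\Lambda''(\tau)\,d\tau\le\eta^2/2 .$$
Average over the noise using joint convexity. ∎

**Proof of Lemma 3.2.** In Setting 1, the objective $f\mapsto\mu[f]-A(f)$ is continuous on a compact set. It is strictly concave, because two distinct members of $\mathcal F$ cannot differ by a constant almost everywhere.

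In Setting 2, $\sigma[T]$ exists and lies in $\overline{\mathcal M}$. Since $\alpha>0$, we have $\mu[T]\in\mathcal M$. The unique maximizer is the model with this mean.

Write $p'=p_{f'}$, $p=p_f$ and $h=f'-f$. On $[0,1]$, the function $\lambda\mapsto\mu[\log p_{f+\lambda h}]$ is maximal at $1$. Its derivative there, $\mu[h]-p'[h]$, is therefore nonnegative. Since $\log(p'/p)-h$ is constant, this is (3). ∎

The last paragraph also applies to maximization over a convex subset of $\mathcal F$, provided $p$ comes from that subset.

Give $\mathcal F$ the sup-norm topology in Setting 1 and the topology of $\Xi$ in Setting 2. Then $\ell(p_f)$ is finite and continuous in $f$, and $\mathrm{KL}(p_f\|p_h)$ is finite and jointly continuous in $(f,h)$.

**Lemma A.1 (Continuity).** Let $f_j,f\in\mathcal F$.

(a) $f_j\to f$ if and only if $d_{\rm TV}(p_{f_j},p_f)\to0$.

(b) Suppose $f_j\to f$, and $c^j$ is $\kappa_j$-close to $c$ with $\kappa_j\to0$. Then the update of $p_{f_j}$ under $c^j$ converges to the update of $p_f$ under $c$. This remains true if Step 3 maximizes over a compact convex subset $\mathcal F_0\subset\mathcal F$.

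**Proof.** (a) The forward direction follows from Pinsker's inequality. For the converse in Setting 1, note that $f\mapsto p_f$ is a continuous injection of a compact space. In Setting 2, TV convergence gives $\log(p_{f_j}/p_f)\to0$ in $p_f$-probability. These functions lie in the span of $1,T_1,\dots,T_d$, which are linearly independent modulo null sets. A finite-dimensional space has only one Hausdorff vector topology, so the coefficients tend to $0$.

(b) Let $\sigma_j$ and $\sigma$ be the curated laws. By Lemma 3.1(b), $\sigma_j\to\sigma$ in TV. In Setting 2, the moments $\sigma_j[|T|^2]\le Kp_{f_j}[|T|^2]$ are bounded, so $\sigma_j[T]\to\sigma[T]$.

In both settings the objectives therefore converge uniformly on compact sets. The limit is continuous and strictly concave, so the maximizers over $\mathcal F_0$ converge. For the unconstrained update in Setting 2, use the homeomorphism between $\mathcal M$ and $\Xi$. ∎

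**Proof of Lemma 3.3.** (a) In Setting 1 put $\mathcal F_0=\mathcal F$. In Setting 2 put $\mathcal F_0=\{f:\ell(p_f)\le\ell_{\min}+1\}$. The latter set is convex and compact, being a sublevel set of a lower semicontinuous convex function on $\mathbb R^d$ with a unique minimizer.

By Lemma A.1, the update constrained to $\mathcal F_0$ is continuous. Schauder's theorem gives a fixed point $p_*$ of it. By Lemma 3.1(a), $\beta S_*\le\rho p_*\le p_*$. Hence $\tilde p$ is a probability measure with $\tilde p\le p_*/\alpha$.

Let $p$ minimize $\ell$, and put $h=\log(p/p_*)$. The model $p$ comes from $\mathcal F_0$, so (3) gives
$$\alpha p_{\rm ref}[h]+\beta S_*[h]\le p_*[h].$$
This says that $p_{\rm ref}[h]\le\tilde p[h]$. Since $p_*[e^h]=1$, (DV) yields
$$\ell(p_*)-\ell_{\min}=p_{\rm ref}[h]\le\mathrm{KL}(\tilde p\|p_*)\le\log(1/\alpha),$$
which is (4).

Now $\log(1/\alpha)\le\log 2<1$. So in Setting 2 the parameter of $p_*$ is interior to $\mathcal F_0$. By concavity, $p_*$ is a fixed point of the unconstrained update.

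(b) Apply (3) to the pair $(p',p_*)$ and to the pair $(p_*,p')$, and add. Adding two optimality conditions is a standard step in performative prediction (Perdomo et al., 2020). The real-data terms cancel:
$$\mathrm{KL}(p'\|p_*)+\mathrm{KL}(p_*\|p')\le\beta\big(\sigma[g]-S_*[g]\big).$$

Let $\phi=e^g-1-g\ge0$. Since $p_*[e^g]=1$,
$$\mathrm{KL}(p_*\|p')=p_*[\phi]=\beta S_*[\phi]+\alpha\tilde p[\phi].$$
Substituting this and using $z-1\ge\log z$, we obtain
$$\mathrm{KL}(p'\|p_*)+\alpha\tilde p[\phi]\le\beta\big(\sigma[g]-S_*[e^g]+1\big)\le\beta\big(\sigma[g]-\log S_*[e^g]\big).$$
The second inequality in (5) is (DV).

It remains to show $\alpha\tilde p[\phi]\ge\Psi(v)$, where $v=d_{\rm TV}(p',p_*)$. We may assume $v>0$. By Lemma 3.1(a) and $\beta\le1/K$, every $B$ satisfies
$$\alpha\tilde p(B)\ge p_*(B)-\frac{1-(1-p_*(B))^K}{K}=\int_0^{p_*(B)}\big(1-(1-z)^{K-1}\big)dz\ge\frac{p_*(B)^2}2 .$$

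Put $Y=(1-e^g)_+$ and $P(u)=p_*(Y>u)$. Where $g<0$ we have $\phi=-Y-\log(1-Y)$, so $\phi\ge Y^2/2$ everywhere. Therefore
$$\alpha\tilde p[\phi]\ge\int_0^1u\,\alpha\tilde p(Y>u)\,du\ge\frac12\int_0^1uP(u)^2\,du .$$
Also $v=p_*[Y]=\int_0^1P(u)\,du$. By Cauchy–Schwarz,
$$\frac v2\le\int_{v/2}^1P(u)\,du\le\Big(\log\frac2v\,\int_0^1uP(u)^2\,du\Big)^{1/2}.$$
The last two displays give $\alpha\tilde p[\phi]\ge\Psi(v)$. ∎

## Appendix B. Auxiliary Results for Convergence Analysis

**Proof of Theorem 4.1.** Take $\sigma=S_{p_t}$ in (5) and apply Lemma 3.1(b):
$$\mathrm{KL}(p_{t+1}\|p_*)+\Psi\big(d_{\rm TV}(p_{t+1},p_*)\big)\le\rho\,\mathrm{KL}(p_t\|p_*).$$
Iterating gives the first bound and monotonicity, and summing gives the second bound.

Hence $p_t\to p_*$ in TV. By Lemma A.1(a), the KL divergence tends to $0$ and $\ell(p_t)\to\ell(p_*)$. Starting the loop at any other fixed point shows that it equals $p_*$. ∎

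**Proof of Theorem 4.2.** For $\rho>1$, apply Theorem 5.3(b) and let $M\to\infty$. From now on let $\rho\le1$.

*Upper bound.* Let $H=dS_*/dp_*\in[0,K]$ and define
$$\Phi(z)=\frac{1-\beta z}{\alpha}\log\frac{1-\beta z}{\alpha}.$$
This function is convex and continuous on $[0,K]$. By Theorem 4.1 and (4), the limiting excess loss is at most $\mathrm{KL}(\tilde p\|p_*)=p_*[\Phi(H)]$.

Let $U$ be uniform on $[0,1]$. For real $z$, put $B=\{H>z\}$. Lemma 3.1(a) gives
$$p_*[(H-z)_+]=S_*(B)-zp_*(B)\le\int_{1-p_*(B)}^1(Ku^{K-1}-z)\,du\le\mathbb E(KU^{K-1}-z)_+ .$$
Both $H$ and $KU^{K-1}$ have mean $1$. A continuous convex function on $[0,K]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $(\cdot-z)_+$. Hence
$$p_*[\Phi(H)]\le\mathbb E\,\Phi(KU^{K-1})=\int_0^1w\log w .$$

*Lower bound.* Let $\mathcal X=\{1,\dots,m\}$, and let the class consist of all positive laws. Use the noiseless rule (1) with $r(j)=bj$. Let $\nu$ be the uniform law and define
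$$p_0=p_{\rm ref}=(\nu-\beta S_\nu)/\alpha .$$
This law is positive, because $S_\nu(j)\le1-(1-1/m)^K<K/m$.

Now $\nu$ is a fixed point, so $p_t\to\nu$. The limiting excess loss is
$$\frac1m\sum_jW_j\log W_j,\qquad W_j=m\,p_{\rm ref}(j).$$
As $b\to\infty$, we have $S_\nu(j)\to(j/m)^K-((j-1)/m)^K$. So $W_j$ tends to the average of $w$ over $[(j-1)/m,\,j/m]$. Letting $m\to\infty$ gives $\int_0^1w\log w$. ∎

**Proof of Theorem 4.3.** Put $D_t=\mathrm{KL}(p_t\|p_0)$, $e_t=\ell(p_t)-\ell(p_0)$ and $g=\log(p_{t+1}/p_0)$. In all three settings,
$$D_{t+1}\le\mu_t[g]=-\alpha e_{t+1}+\beta S_{p_t}[g].$$
In Settings 1 and 2 this is (3). In Setting 3 it is (2), since the derivative there equals $\mu_t[f]-p_f[f]$.

Form $S_{p_0}$ with the rule of round $t$. By Lemma 3.1(a), $S_{p_0}[e^g]\le Kp_0[e^g]=K$. By (DV) and Lemma 3.1(b),
$$S_{p_t}[g]\le\mathrm{KL}(S_{p_t}\|S_{p_0})+\log S_{p_0}[e^g]\le KD_t+\log K .$$
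Thus
$$\alpha e_{t+1}+D_{t+1}\le\rho D_t+\beta\log K .$$

Sum over $t<N$, using $D_0=0$ and $\rho\le1$. Since $\beta/\alpha\le1/(K-1)$, the first claim follows.

If $p_0=p_{\rm ref}$, then $e_t=\mathrm{KL}(p_{\rm ref}\|p_t)\ge0$. So $u_t=\alpha e_t+D_t$ satisfies $u_0=0$ and $u_{t+1}\le\rho u_t+\beta\log K$. This gives the second claim. ∎

## Appendix C. Stability Analysis

### C.1 At or above the threshold

**Proof of Theorem 5.1.** We use a change of measure in the manner of Xu and Raginsky (2017). Condition on the past. Let $\hat\sigma$ be the empirical law of $n$ draws from $\tilde S_{p_t}$, write $p_*=p_{f_*}$, and define
$$F(h)=\hat\sigma[h-f_*]-\log S_*[e^{h-f_*}].$$
The middle term of (5) is unchanged when a constant is added to $g$. It is therefore at most $\beta\sup_{h\in\mathcal F}F(h)$.

Let $W$ be the maximum of $nF$ over a minimal $\delta$-net. Since $F$ is $2$-Lipschitz in the sup norm, $\sup F\le W/n+2\delta$.

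If the samples were drawn from $S_*$, each $e^{nF(h)}$ would have mean $1$, so $e^W$ would have mean at most $\mathcal N(\delta)$. Under the true sampling law, (DV) and Lemma 3.1(b) therefore give
$$\mathbb EW\le n\big(K\,\mathrm{KL}(p_t\|p_*)+\kappa\big)+\log\mathcal N(\delta).$$

Optimizing over $\delta$ and averaging over the past, we obtain
$$\mathbb E\Big[\mathrm{KL}(p_{t+1}\|p_*)+\Psi\big(d_{\rm TV}(p_{t+1},p_*)\big)\Big]\le\rho\,\mathbb E\,\mathrm{KL}(p_t\|p_*)+\beta(\kappa+\epsilon_n).\tag{7}$$
Without sampling, (7) holds with $\epsilon_n=0$ directly from (5) and Lemma 3.1(b). Summing and iterating (7) give the two claims. ∎

**Proof of Theorem 5.2.** Let $\eta_j=\|\Delta r_j\|_\infty\to0$. Write $p^j_t$ and $p^j_*$ for the perturbed trajectory and its fixed point.

Apply (7), without sampling, to the constant trajectory $p_*^j$. This gives $\Psi(d_{\rm TV}(p^j_*,p_*))\le\beta\eta_j^2/2$, so $p_*^j\to p_*$.

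Fix $N$. By Lemma A.1, $p_t^j\to p_t$ for each $t\le N$. For $t\ge N$, Theorem 4.1 gives
$$\mathrm{KL}(p^j_t\|p^j_*)\le\mathrm{KL}(p^j_N\|p^j_*),$$
and the right side tends to $\mathrm{KL}(p_N\|p_*)$ as $j\to\infty$. By Pinsker's inequality and the triangle inequality,
$$\limsup_j\ \sup_t\,d_{\rm TV}(p_t^j,p_t)\le\sqrt{2\,\mathrm{KL}(p_N\|p_*)} .$$
Let $N\to\infty$. ∎

### C.2 Below the threshold

**Proof of Theorem 5.3.** Since $\rho>1$, we can choose $b>0$ such that $\chi=e^b/(e^b+K-1)$ satisfies $\rho\chi>1$. For $\lambda\in[0,1]$ define
$$r_\lambda(1,y)=0,\qquad r_\lambda(L,y)=b+\int_{-\infty}^y\varphi_\lambda,\qquad \varphi_\lambda=\lambda\mathbf 1_{[-L,L)}+\mathbf 1_{[L,(M+2)L]} .$$
These rewards are bounded, and $\|r_\lambda-r_{\lambda'}\|_\infty=2L|\lambda-\lambda'|$. Run the loop with reward $r_\lambda$ from $(s_0,\theta_0)=(L^{-2},0)$. Throughout, $L$ is large in terms of $K$, $\alpha$ and $M$ only.

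*Step 1: long outputs become common.* Maximum likelihood gives $s_{t+1}=\mu_t(a=L)$. A pool that contains a long output yields a long one with probability at least $\chi$. Hence
$$s_{t+1}\ge\Gamma(s_t),\qquad \Gamma(s):=\beta\chi\big(1-(1-s)^K\big)\ge s/K .$$

The function $\Gamma$ is increasing and $\Gamma'(0)=\rho\chi>1$. So there are $\zeta>1$ and $s_{\min}\in(0,1)$, independent of $L$, such that $\Gamma(s)\ge\min(\zeta s,s_{\min})$ on $[0,1]$. Consequently
$$s_t\ge s_{\min}\quad\text{for all }t\ge t_0:=\lceil2\log_\zeta L\rceil .$$

*Step 2: the slope update.* Maximum likelihood gives $\theta_{t+1}=\mu_t[ay]/V_t$, where
$$V_t=\mu_t[a^2]\in[L^2s_{t+1},\,L^2].$$
Write the candidates as $y_k=\theta_ta_k+Z_k$ with independent standard normal $Z_k$, and put
$$G_t=\sum_k\mathbb E\big[Z_k\,c_k\,\mathbf 1_{a_k=L}\big],\qquad v_0=p_{\rm ref}[a^2]\in[1,2].$$
When $a_k=1$, the probability $c_k$ does not depend on $Z_k$. Also $p_{\rm ref}[ay]=0$. Hence $\mu_t[ay]=\theta_t(V_t-\alpha v_0)+\beta LG_t$, that is,
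$$\theta_{t+1}=\theta_t+\frac{\beta LG_t-\alpha v_0\theta_t}{V_t}.\tag{8}$$

Given all other variables, $c_k$ is nondecreasing in $Z_k$. So every configuration of $a_{1:K}$ contributes nonnegatively to $G_t$, and $0\le G_t\le Ks_t$. Since $V_t\ge\alpha v_0$, induction gives $\theta_t\ge0$. Using $s_{t+1}\ge s_t/K$, we also get
$$\theta_{t+1}-\theta_t\le K^2/L .\tag{9}$$
In particular, $\theta_t\le1/4$ for all $t\le t_0$.

*Step 3: escape.* Let $t\ge t_0$. Suppose that $\theta_t\in[2,M+1]$, or that $\lambda=1$ and $\theta_t\in[0,M+1]$. Then $\varphi_\lambda=1$ on $[\theta_tL-L,\ \theta_tL+L]$.

If all candidates are long and $\max_k|Z_k|\le L$, it follows that $c_k=e^{Z_k}/\sum_je^{Z_j}$. Put
$$g_K=\mathbb E\,\frac{\sum_kZ_ke^{Z_k}}{\sum_je^{Z_j}} .$$
This is positive, since the weighted average exceeds the plain average almost surely. Keeping only the configuration in which all candidates are long,
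$$G_t\ge s_{\min}^K\Big(g_K-2\,\mathbb E\big[\max_k|Z_k|\,;\ \max_k|Z_k|>L\big]\Big)\ge\tfrac12 s_{\min}^Kg_K .$$
For large $L$ the numerator in (8) is then at least $1$, so $\theta_{t+1}\ge\theta_t+L^{-2}$.

If instead $\theta_t>M+1$, then (8) gives
$$\theta_{t+1}\ge\theta_t\Big(1-\frac{2}{L^2s_{\min}}\Big)\ge M .$$

By Step 2, $\theta_t>2$ is possible only for $t>t_0$. So if $\lambda=1$, or if $\theta_t$ ever exceeds $2$, then $\theta_t\ge M$ for all large $t$. The same estimates show that the region $\{s\ge s_{\min},\ \theta\ge M\}$ is invariant for every $\lambda$.

*Step 4: no escape when $\lambda=0$.* If $\theta_t\le1/2$, then $c_k$ is constant in $Z_k$ on $\{Z_k\le L/2\}$. Subtracting this constant gives
$$G_t\le K\,\mathbb E[Z_1;\,Z_1>L/2]\le Ke^{-L^2/8}.$$
So the numerator in (8) is negative for $\theta_t\in[1/4,1/2]$. Together with (9), this gives $\theta_t\le1/2$ for all $t$.

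*Step 5: the critical reward.* Let
$$J=\{\lambda\in[0,1]:\theta_t\le2\text{ for all }t\}.$$
Each $\theta_t$ is continuous in $\lambda$ by Lemma A.1, so $J$ is closed. By Steps 3 and 4, $0\in J$ and $1\notin J$. Put $\lambda_*=\max J<1$ and $r=r_{\lambda_*}$. Part (a) follows, with $p_{s_{\min},M}$ as the other initial model.

For (b), take $\Delta r=r_\lambda-r_{\lambda_*}$ with $\lambda_*<\lambda\le\min\{1,\ \lambda_*+\eta/(2L)\}$. Since $\lambda\notin J$, Step 3 shows that the perturbed slope is at least $M$ for all large $t$. For these $t$,
$$\ell(p_{t,\Delta r})-\ell_{\min}=\mathrm{KL}(p_{\rm ref}\|p_{t,\Delta r})\ge v_0M^2/2\ge M^2/2 .$$

Finally, consider the event $\{y/a>(M+2)/2\}$. It has probability at most $e^{-(M-2)^2/8}$ when $\theta\le2$, and at least $1-e^{-(M-2)^2/8}$ when $\theta\ge M$. This gives the TV bound. ∎
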